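# Optimal Blindfolds: The Exact Price of Hiding a Random Binary Maze

Claude

*Autonomous unpublished manuscript*

## Abstract

Hiding part of a task from a demonstrator can make the cloned policy generalize better. Zisselman et al. (2025), who introduced this idea, left open how much should be hidden. We solve this problem, posed as a trade-off between information and time, for a uniformly random binary-tree maze with $n$ cells and a uniformly random goal. The expert always senses its own cell. A blindfold may pass any further signals and is charged for the task information they carry.

For every odd $n$, we find the exact optimal curve of information against expected solving time. It is attained by signposts that point into a wrong branch of $v$ cells with probability $1/(1+e^{\lambda v})$. For horizons $\sqrt n\ll H\ll n$, the least information that allows success with a fixed probability $s\in(0,1)$ is
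$$(1+o(1))\,\kappa\,\big(s+(1-s)\log(1-s)\big)\,\frac nH,\qquad \kappa=2(1-\sqrt2)^2\zeta(1/2)^2\approx0.732.$$
A window of any positive radius around the expert passes $\Omega(n)$ nats for the same success probability. For the same horizons, and $\log m$ of order $n/H$, the best library of $m$ blind policies fails with probability $m^{-H/(\kappa n)}+o(1)$, even when the policy is selected with full knowledge of the task.

## 1 Introduction

A policy trained by behavioral cloning inherits the habits of its demonstrator, so the conditions under which demonstrations are recorded are a design choice. Zisselman et al. [1] made this point by *blindfolding* the expert. People who saw only a small window of a maze had to explore it, and their clones transferred better to new mazes. The accompanying bound [1, Theorem 3.1] has a task-generalization term proportional to $H\sqrt{I/m}$. Here $H$ is the horizon, $m$ is the number of training tasks, and $I$ is the expert's information about the task.

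This suggests making $I$ as small as possible. However, an expert who knows less takes longer, and it still has to finish within $H$ steps. The blindfolds in [1] were chosen by hand, and the right amount of obstruction was posed there as an open question. How far can the best possible blindfold reduce the information, and what does that blindfold look like?

We answer both questions for uniformly random binary-tree mazes, counting the information that the expert receives beyond what it senses by walking. The best blindfold puts an unreliable signpost at each junction. The signpost is nearly a coin flip where a wrong turn is cheap, and nearly always correct where a wrong turn is expensive. The expert runs depth-first search and tries the indicated branch first. We prove that no other pair of a blindfold and an expert does better, at any maze size.

For large mazes and $\sqrt n\ll H\ll n$, this gives a reciprocal law with an explicit constant: halving the information doubles the horizon needed for a given success probability. The analogue of the window used in [1] passes more information than necessary, by a factor of order $H$ or more. We also obtain a sharp limit for learners that store one blind behavior per training task.

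The main difficulty is the lower bound. An expert may leave a branch half explored, interleave many branches, exploit its knowledge of $n$, and receive signals that react to its moves. We handle all of these through a weighted inequality that holds for every search order on every binary tree. A sign property of power series then removes the weights.

## 2 Problem formulation

**Setting.** A *maze* $t$ is a finite set of binary words, called cells, that contains the empty word $\varnothing$ and is closed under taking prefixes. Each cell $u$ has one of two *types*. It is a *junction* if both children $u0,u1$ belong to $t$, and a *dead end* if neither does. We write $t_u$ for the submaze rooted at $u$. A maze with $j$ junctions has $2j+1$ cells, and the number of such mazes is the Catalan number $C_j$.

A *task* $T=(t,g)$ consists of a maze and a goal $g\in t$. The agent starts at $\varnothing$. Its actions are to move to the parent or to either child, and an impossible move leaves it in place. Let $\tau$ be the first time it reaches $g$. With horizon $H$, it earns reward one if $\tau\le H$ and zero otherwise.

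Let $D$ be the depth of $g$. At each of the $D$ junctions before $g$ on the route from $\varnothing$, one child leads away from the goal. We call its submaze a *side branch*, and denote the sizes of the side branches by $V_1,\dots,V_D$.

**Blindfolded experts.** At step $h$ the expert makes a local observation $O_h$, receives a signal $Y_h$ from a finite alphabet, and takes an action $A_h$. Its *record* before the signal is
$$F_h=(O_0,Y_0,A_0,\dots,O_{h-1},Y_{h-1},A_{h-1},O_h).$$
A *blindfold* is any sequence of kernels drawing $Y_h$ from $(T,F_h)$. This includes masks, noisy maps, hints given in advance, and answers to the expert's earlier moves. An *expert* is any sequence of kernels drawing $A_h$ from $(F_h,Y_h)$. Both may depend on $n$ and on the task distribution. A policy is *blind* if it uses local observations but no signals.

The *leakage* of a blindfold and an expert is
$$\mathcal I:=\sum_{h\ge0} I_{T;Y_h\mid F_h},$$
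where $I_{X;Y\mid Z}$ is conditional mutual information in nats. By the chain rule, $\mathcal I$ is at most the mutual information between the task and the complete record.

**Additional notation.** For $y\ge0$, let
$$p(y)=\frac1{1+e^y},\qquad f(y)=\log\frac2{1+e^{-y}},\qquad w(y)=y\,p(y),\qquad k(y)=f(y)-w(y).$$
A direct calculation shows that $k(y)$ is the KL divergence of a coin with bias $p(y)$ from a fair coin. We put
$$\Phi_\lambda(T)=\sum_{i=1}^Df(\lambda V_i),\qquad \eta=\frac1{\sqrt\pi}\int_0^\infty\frac{dy}{\sqrt y\,(1+e^y)}=(1-\sqrt2)\,\zeta(1/2),\qquad \kappa=2\eta^2 .$$
Limits in $n$ run over odd integers, and $a\ll b$ means $a/b\to0$.

## 3 Trade-off analysis

Except in Section 4.2, we make two assumptions.

**Assumption 1.** The task is uniform among all tasks whose maze has $n$ cells.

**Assumption 2.** The observation $O_h$ gives the type of the current cell and whether it is the goal.

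The *logistic blindfold* with parameter $\lambda\ge0$ sends a single signal, before the first move. The signal is an array $\sigma$ of signposts $\sigma_u\in\{0,1\}$, one for every binary word $u$ of length less than $n$. The index set therefore reveals nothing about the maze. Given the task, the signposts are independent. At the $i$-th junction of the route, the signpost points into the side branch with probability $p(\lambda V_i)$. All other signposts are fair coins.

The *signpost expert* runs depth-first search, entering the child $u\sigma_u$ first at each junction $u$. It is deterministic, does not need to know $\lambda$, and solves every task within $2n$ steps.

**Theorem 3.1.** *For every odd $n$, every $\lambda>0$, and every blindfold and expert,*
$$\mathcal I+\frac\lambda2\,\mathbb E[\tau-D]\ \ge\ \mathbb E\,\Phi_\lambda(T).\tag{1}$$
*Equality holds for the logistic blindfold and the signpost expert. Their leakage and expected time are*
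$$\mathcal I_\lambda=\mathbb E\sum_{i=1}^Dk(\lambda V_i),\qquad \tau_\lambda=\mathbb E\Big[D+2\sum_{i=1}^D\frac{V_i}{1+e^{\lambda V_i}}\Big].$$
*In particular, $\mathcal I\le\mathcal I_\lambda$ implies $\mathbb E\tau\ge\tau_\lambda$.*

The proofs are in the appendices. As $\lambda$ grows, $\mathcal I_\lambda$ increases continuously from $0$ to $\mathbb E[D]\log2$, and $\tau_\lambda$ decreases to the shortest-path time $\mathbb E[D]$. The theorem therefore describes the whole optimal curve, from blind search to the fully informed expert.

The leakage of the logistic blindfold does not depend on the expert. Hence the signpost expert minimizes expected time given what it is shown. It is Bayes-optimal for that objective, in keeping with the notion of an expert in [1].

We next turn to sparse rewards with a fixed horizon. Let $\mathcal I^*(n,H,s)$ be the infimum of the leakage over all blindfolds and experts with $\mathbb P(\tau\le H)\ge s$.

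**Theorem 3.2.** *Fix $s\in(0,1)$ and let $\sqrt n\ll H\ll n$. Then*
$$\mathcal I^*(n,H,s)=(1+o(1))\,\kappa\,\gamma(s)\,\frac nH,\qquad \gamma(s)=s+(1-s)\log(1-s).$$

The proof shows where the formula comes from. A goal at depth $D$ costs about $\eta^2D^2/H$ nats. A near-optimal blindfold pays this amount on the shallowest fraction $s$ of the tasks, using logistic signposts with $\lambda$ tuned to the depth. It sends fair coins on the remaining tasks.

**Consequence for the generalization bound.** Suppose the representation $Z$ in [1] is taken to be the expert's complete record. In the regime of Theorem 3.2, every blindfolded expert with success probability at least $s$ satisfies
$$H\sqrt{I_{T;Z}}\ \ge\ (1-o(1))\sqrt{\kappa\gamma(s)\,nH}\ \gg\ n^{3/4}.$$
An expert that is simply told its next move reaches the same success probability with $H=O(\sqrt n)$. Its record has entropy $O(\sqrt n)$, so its product is $O(n^{3/4})$. Thus, throughout $\sqrt n\ll H\ll n$, no blindfold saves enough information to offset the longer horizon in that term. Once $H\ge2n$, zero leakage suffices.

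The same method determines how well a finite collection of behaviors can cover new tasks. A *library* consists of $m$ blind policies. A selector sees the entire task, chooses one of these policies, and runs it. Let $J_m$ be the supremum of $\mathbb P(\tau\le H)$ over all libraries and selectors.

**Theorem 3.3.** *Let $\sqrt n\ll H\ll n$, and suppose that $H\log m/(\kappa n)\to c\in(0,\infty)$. Then $J_m\to1-e^{-c}$. Equivalently,*
$$1-J_m=m^{-H/(\kappa n)}+o(1).$$

Consider a learner that stores one blind behavior per training task and uses the unmasked test maze only to select among them. To reach a fixed failure probability $\varepsilon\in(0,1)$ in this range of horizons, it needs
$$m\ge(1/\varepsilon)^{(\kappa-o(1))\,n/H}$$
training tasks, whoever gives the demonstrations. The matching direction of the theorem shows that a library of this size exists. It does not show how to learn one.

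**Scope of the assumptions.** Leakage measures what the expert receives, which can exceed what it remembers. A representation that forgets obeys no comparable lower bound, since a fully informed expert can keep only its next move. Likewise, Theorem 3.3 does not constrain a learner that computes the route from the unmasked maze. Our proofs do not use the generalization bound of [1].

## 4 Case studies

We now examine two features of the maze experiment in [1], namely the shape of the blindfold and the planar layout.

### 4.1 Windows around the expert

In a tree, the analogue of the mask in [1] is a *window* of radius $r\ge1$. At each step it displays all cells within graph distance $r$ of the expert, together with their types and whether they hold the goal.

**Proposition 4.1.** *For every $r\ge1$ and every $H$, an expert that has $\mathbb P(\tau\le H)\ge s$ under the window of radius $r$ has leakage*
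$$\mathcal I\ge\tfrac12s^2n\log2-O(\log n),$$
*where the implied constant is absolute.*

For fixed $s$, shrinking the window does not change the order of the leakage. To find the goal, the expert has to look at a constant fraction of the maze. At $H=n^{3/4}$, for example, any window that permits success passes $\Omega(n)$ nats, whereas signposts need only $\Theta(n^{1/4})$. A polynomial gap remains if we also charge for local observations, which carry at most $(H+1)\log4$ nats.

### 4.2 Grid mazes

The exact curve is specific to Assumption 1, but a reciprocal lower bound also holds for a suitable planar family. Here a maze is a spanning tree of a grid. The expert observes its coordinates and the open edges at its current cell.

**Proposition 4.2.** *For every power of two $N\ge2$, there is a distribution of mazes on the $(2N-2)\times(N+1)$ grid, with fixed start and goal and routes of length $O(N\log N)$, such that every blindfold and expert satisfy*
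$$(1+\mathcal I)\,\mathbb E\tau\ge N^2/200.$$

This distribution is constructed for the purpose. We make no claim about the Procgen generator used in [1].

## 5 Related works

**Blindfolded demonstrators.** The idea of restricting the expert, the use of mutual information to measure the restriction, and the question of how to balance it all come from Zisselman et al. [1]. They bound the error of the clone in terms of the expert's information. They do not optimize over blindfolds or give lower bounds.

**Search with advice.** The closest trade-off is that of Miller and Pelc [2]. In worst-case trees with $n$ nodes, they show that reaching a target at distance $D$ in $H$ steps takes $\Theta(D\log(n/H))$ bits of advice, up to an additive $O(\log\log n)$. At the typical depth of a random maze, this guarantee is of order $\sqrt n\log(n/H)$. Theorem 3.2 shows that the true requirement on random mazes has the smaller order $n/H$. It also gives the constant and covers adaptive signals. Other work compares particular kinds of prior knowledge [3], or fixes a model of unreliable signposts and optimizes the searcher [4, 5]. We optimize the signals as well, and we know of no earlier exact information–time curve for searching an unknown random tree.

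**Optimality of depth-first search.** For a game with multiplicative payoffs on a known tree, Lidbetter [6] constructs a hiding distribution against which every depth-first search is a best response. Lemma A.3 is similar in spirit. Its weights are signed, and they factor into a part outside a submaze and a part inside it. This factorization lets us average over an unknown tree. The way we interleave two branches follows the idea of Weber's proof of the Gittins index theorem [7]. Lemma A.4 is a case of Jurkat's extension [8] of Kaluza's sign criterion; see [9, Theorem 4.4].

**Information-constrained decisions.** Exponential tilting, and the dual condition used to certify it, are standard in rate–distortion theory [10]. They lead to logistic choice rules in rational inattention [11] and to trade-offs between value and information in a known MDP [12]. In our problem that dual condition is Lemma A.1. The new step is to prove it for all adaptive search policies.

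## 6 Conclusion

For uniformly random binary mazes, we determined exactly how far a blindfold can reduce the information passed to an expert who must finish in a given expected time. The optimal blindfold reveals a turn with a reliability set by the cost of missing it. With a deadline $\sqrt n\ll H\ll n$ and a fixed success probability, the optimal leakage is an explicit constant times $n/H$.

Our results concern the demonstrator and learners that select from a library. They do not say that a neural network generalizes best from the expert with the least leakage. Testing this with logistic signposts, and finding the optimal curve for uniform spanning trees of a grid, are natural next problems.

## A Proofs

In each subsection we derive the theorems first and then prove the lemmas they use. We repeatedly apply the Donsker–Varadhan inequality
$$\mathbb E_{\mathbb P}G\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^G.\tag{2}$$

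### A.1 The exact curve

*Proof of Theorem 3.1.* Take the law $\mathbb Q$ from Lemma A.2 with $K=3n$, and set
$$G=\Phi_\lambda-\tfrac\lambda2(\tau\wedge3n-D).$$
Lemma A.1 gives $\mathbb E_{\mathbb Q}e^G\le1$. By (2),
$$\mathcal I\ \ge\ \mathrm{KL}(\mathbb P\|\mathbb Q)\ \ge\ \mathbb E_{\mathbb P}G\ \ge\ \mathbb E\Phi_\lambda-\tfrac\lambda2\mathbb E[\tau-D].$$
This proves (1).

For the signpost expert, $\tau=D+2W$, where $W$ is the total size of the side branches into which the signposts point. Under the logistic blindfold, therefore,
$$\tfrac\lambda2\mathbb E[\tau-D]=\mathbb E\sum_iw(\lambda V_i).$$
Let $\mu$ be the law of an array of fair signposts. Since $O_0$ is a function of $T$,
$$\mathcal I=I_{T;\sigma\mid O_0}\le I_{T;\sigma}\le\mathbb E\,\mathrm{KL}(\mathbb P_{\sigma\mid T}\|\mu)=\mathbb E\sum_ik(\lambda V_i).\tag{3}$$
As $k+w=f$, the left side of (1) is at most its right side. Hence (1) and (3) are both equalities. ∎

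**Lemma A.1 (Blind search).** *For every odd $n$, every $\lambda>0$, and every blind policy, possibly randomized,*
$$\mathbb E\exp\Big(\Phi_\lambda-\frac\lambda2(\tau\wedge3n-D)\Big)\le1.$$

*Proof.* By conditioning on its private randomness, we may assume that the policy is deterministic. Extend it arbitrarily to all observation sequences.

*Step 1: from walks to lists.* Given a maze $t$ of any size, run the policy for $3n$ steps with no goal present, and list the cells in order of first visit. Complete the list by repeatedly appending the lexicographically first unlisted child of a listed junction. Parents precede children in this list. Moreover, each entry is determined by the earlier entries and their types.

Let $\nu(t,u)$ count the cells listed before $u$ that are not ancestors of $u$, and define
$$\rho(t,u)=\exp\big(\Phi_\lambda(t,u)-\lambda\nu(t,u)\big).\tag{4}$$
Consider a task $(t,g)$ with $n$ cells. Until it reaches $g$, the actual walk agrees with the goal-free one. If $\tau\le3n$, the walk crosses each edge of the route at least once. It also crosses the edge above each visited off-route cell at least twice. Thus $\tau-D\ge2\nu(t,g)$. If $\tau>3n$, then $3n-D\ge2n\ge2\nu(t,g)$. It therefore suffices to prove
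$$\sum_{|t|=n}\ \sum_{u\in t}\big(1-\rho(t,u)\big)\ge0.\tag{5}$$

*Step 2: cutting at $u$.* Let $t'$ be obtained from $t$ by deleting the strict descendants of $u$. The map $(t,u)\mapsto((t',u),t_u)$ is a bijection onto the pairs consisting of a maze with a marked dead end and an arbitrary maze. Writing $j(t)$ for the number of junctions, we have $j(t)=j(t')+j(t_u)$.

We also have $\rho(t,u)=\rho(t',u)$. Indeed, the side branches are the same in both mazes. The two lists agree up to and including $u$, because they have not yet used the type of any cell of $t_u$.

With $\theta$ and $\delta$ as in Lemma A.3, define the formal power series
$$\mathsf C=\sum_tz^{j(t)},\qquad \mathsf D=\sum_t\delta(t)z^{j(t)},\qquad \mathsf L=\sum_{(t',u)}z^{j(t')},\qquad \mathsf B=\sum_{(t',u)}\big(1-\rho(t',u)\big)z^{j(t')}.$$
The last two sums run over mazes with a marked dead end. The bijection gives
$$\mathsf{BC}=\sum_tz^{j(t)}\sum_{u\in t}\big(1-\rho(t,u)\big),\qquad \mathsf{BD}=\sum_tz^{j(t)}\sum_{u\in t}\big(1-\rho(t,u)\big)\delta(t_u).$$
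The sum $\sum_{u\in t}\delta(t_u)$ telescopes to $\theta(|t|)$. By Lemma A.3, all coefficients of $\mathsf{BD}$ are therefore nonnegative.

*Step 3: removing the weights.* The same bijection gives
$$\mathsf{LC}=\sum_j(2j+1)C_jz^j,\qquad \mathsf{LD}=\sum_j\theta(2j+1)C_jz^j.$$
The second series has a positive constant term, so it is invertible, and
$$\mathsf{BC}=\mathsf{BD}\cdot\frac{\mathsf{LC}}{\mathsf{LD}}.$$
The quotient has nonnegative coefficients by Lemma A.4. Hence so does $\mathsf{BC}$, which proves (5). ∎

**Lemma A.2 (Removing the signals).** *Fix a blindfold, an expert and an integer $K$. Let $\mathbb P$ be the law of $(T,F_K)$. There is a law $\mathbb Q$, with the same task distribution, under which the actions come from a randomized blind policy and $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\mathcal I$.*

*Proof.* Run the same expert, but draw each $Y_h$ from $\mathbb P(Y_h\in\cdot\mid F_h)$. On records of probability zero, define this kernel arbitrarily. The expert can generate such signals by itself, so the resulting policy is blind. Only the signal kernels differ between the two laws, and therefore
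$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\sum_{h<K}\mathbb E\log\frac{\mathbb P(Y_h\mid T,F_h)}{\mathbb P(Y_h\mid F_h)}=\sum_{h<K}I_{T;Y_h\mid F_h}\le\mathcal I.\qquad∎$$

**Lemma A.3 (An inequality for every search order).** *Let $\theta(v)=2\tanh(\lambda v/2)$. Put $\delta(t)=\theta(1)$ if $|t|=1$, and*
$$\delta(t)=\theta(|t|)-\theta(|t_0|)-\theta(|t_1|)$$
*otherwise. For any maze $t$ and any listing of its cells with parents before children, the quantity (4) satisfies*
$$\sum_{u\in t}\rho(t,u)\,\delta(t_u)\le\theta(|t|).$$

*Proof.* Put $x=e^{-\lambda}$ and $\varphi(v)=2/(1+x^v)$. Then $e^{\Phi_\lambda}=\prod_i\varphi(V_i)$ and $\theta(v)=\varphi(v)(1-x^v)$. For $a,b\ge1$ we have
$$\varphi(a)\varphi(b)(1-x^{a+b})=\theta(a)+\theta(b),\tag{6}$$
$$\varphi(a)\varphi(b)\ge\varphi(a+b)\ge x\,\varphi(a+b+1).\tag{7}$$
Identity (6) follows by clearing denominators. The two inequalities in (7) reduce to $(1-x^a)(1-x^b)\ge0$ and $x\le1$.

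Let $u_1,u_2,\dots$ be the listing, and let $S_\ell=\sum_{i\le\ell}\rho(t,u_i)\delta(t_{u_i})$. We prove by induction on $|t|$ the stronger statement
$$S_\ell\le\varphi(|t|)(1-x^\ell)\qquad\text{for }0\le\ell\le|t|.\tag{8}$$
This is an equality if $\ell=0$ or $|t|=1$. Otherwise, let $a=|t_0|$, $b=|t_1|$ and $v=|t|=a+b+1$.

For $i\ge1$, let $\alpha_i$ be $x$ raised to the number of cells of $t_0$ among $u_1,\dots,u_i$. Define $\beta_i$ in the same way for $t_1$. Both sequences are nonincreasing, and $\alpha_i\beta_i=x^{i-1}$.

The listing of $t$ induces a listing of $t_0$. Let $S^0_i$ be the partial sum computed within $t_0$, over those of its cells that occur among $u_1,\dots,u_i$. By induction,
$$e_i:=\varphi(a)(1-\alpha_i)-S_i^0\ge0,\qquad e_1=0.$$
If $u_i$ lies in $t_0$, its value of $\rho$ in $t$ is $\varphi(b)\beta_i$ times its value in $t_0$. The contribution of $t_0$ to $S_\ell$ is thus
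$$\varphi(b)\sum_{i=2}^\ell\beta_i(S^0_i-S^0_{i-1})=\varphi(a)\varphi(b)\sum_{i=2}^\ell\beta_i(\alpha_{i-1}-\alpha_i)-\varphi(b)\sum_{i=2}^\ell\beta_i(e_i-e_{i-1}).$$
Summation by parts turns the last sum into
$$\beta_\ell e_\ell+\sum_{i=2}^{\ell-1}(\beta_i-\beta_{i+1})e_i\ge0,$$
so dropping it gives an upper bound. The symmetric bound holds for $t_1$.

At each index $i\ge2$, exactly one of $\alpha$ and $\beta$ changes. Hence
$$\beta_i(\alpha_{i-1}-\alpha_i)+\alpha_i(\beta_{i-1}-\beta_i)=\alpha_{i-1}\beta_{i-1}-\alpha_i\beta_i.$$
Adding the two contributions and that of the root, where $\rho=1$, we obtain
$$\begin{aligned}S_\ell&\le\delta(t)+\varphi(a)\varphi(b)(1-x^{\ell-1})\\&=\theta(v)-\varphi(a)\varphi(b)(x^{\ell-1}-x^{v-1})\\&\le\theta(v)-\varphi(v)(x^\ell-x^v)\\&=\varphi(v)(1-x^\ell).\end{aligned}$$
The second line uses (6) and the third uses (7). This proves (8), and the case $\ell=|t|$ is the lemma. ∎

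**Lemma A.4 (A case of Jurkat's theorem [8]).** *Let $a_j=(2j+1)C_j$ and $c_j=\theta(2j+1)C_j$. The formal series $\big(\sum_ja_jz^j\big)/\big(\sum_jc_jz^j\big)$ has nonnegative coefficients.*

*Proof.* We have $a_0=1$, and the ratio $r_j=a_j/a_{j-1}=4-2/(j+1)$ is increasing in $j\ge1$. The function $\theta$ is concave on $[0,\infty)$ and vanishes at zero. Hence $c_j/a_j$ is nonincreasing, which means that $c_j\le r_jc_{j-1}$.

Write $\big(\sum_jc_jz^j\big)/\big(\sum_ja_jz^j\big)=q(z)=\sum_jq_jz^j$, so that $q_0>0$. For $j\ge1$,
$$0\ge c_j-r_jc_{j-1}=q_j+\sum_{i=1}^{j-1}q_i\,a_{j-1-i}\,(r_{j-i}-r_j).$$
If $q_1,\dots,q_{j-1}\le0$, every term of the sum is nonnegative, and so $q_j\le0$. By induction, $1-q/q_0$ has nonnegative coefficients and zero constant term. Therefore $1/q=q_0^{-1}\sum_{i\ge0}(1-q/q_0)^i$ has nonnegative coefficients. ∎

### A.2 Deadlines and libraries

Throughout this subsection $\sqrt n\ll H\ll n$. Set
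$$\Lambda=\frac{\kappa n}H,\qquad U=\frac D{\sqrt{2n}},\qquad \mathcal S=\{\tau\le H\},\qquad \lambda_r=\frac{4\eta^2r^2n}{H^2}\quad(r>0).$$
Then $\Lambda\to\infty$. For fixed $r$ we have $\lambda_r\to0$, $n\lambda_r\to\infty$ and $\lambda_rH/2=r^2\Lambda$.

By Lemma A.5, $U$ converges in law to a positive variable $U_\infty$ whose square is exponential with mean one. The same lemma gives
$$\frac1\Lambda\sum_iw(\lambda_rV_i)=rU+o_P(1),\qquad\frac1\Lambda\sum_ik(\lambda_rV_i)=rU+o_P(1),\qquad\frac{\Phi_{\lambda_r}}\Lambda=2rU+o_P(1),\tag{9}$$
where $o_P(1)$ tends to zero in probability. By Lemma A.1, every blind policy satisfies
$$\mathbb E\big[\mathbf 1_{\mathcal S}\exp(\Phi_{\lambda_r}-r^2\Lambda)\big]\le1.\tag{10}$$

*Proof of Theorem 3.2.* Put $c=-\log(1-s)$, so that $\gamma(s)=s-c(1-s)$.

*Lower bound.* Fix a finite nonempty set $\Gamma\subset(0,\infty)$, and let
$$G=\max_{r\in\Gamma}\,(\Phi_{\lambda_r}-r^2\Lambda)_+.$$
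This is a function of the task alone. Take any blindfold and expert with $\mathbb P(\mathcal S)\ge s$, and let $\mathbb Q$ come from Lemma A.2 with $K=3n$. By (10), $\mathbb E_{\mathbb Q}\exp(\mathbf 1_{\mathcal S}G)\le1+|\Gamma|$. We apply (2) together with the pointwise inequality
$$\mathbf 1_{\mathcal S}\,G/\Lambda\ge c\,\mathbf 1_{\mathcal S}-(c-G/\Lambda)_+$$
and obtain
$$\frac{\mathcal I}\Lambda\ge cs-\mathbb E(c-G/\Lambda)_+-\frac{\log(1+|\Gamma|)}\Lambda.$$
The right side does not depend on the blindfold or the expert. By (9), $G/\Lambda$ converges in law to $\max_{r\in\Gamma}(2rU_\infty-r^2)_+$. As $\Gamma$ increases to the positive rationals, this maximum increases to $U_\infty^2$. Letting first $n$ and then $\Gamma$ grow, bounded convergence yields
$$\liminf\frac{\mathcal I^*}\Lambda\ge cs-\mathbb E(c-U_\infty^2)_+=cs-(c-1+e^{-c})=\gamma(s).$$

*Upper bound.* Fix $\varepsilon>0$ and numbers $0=r_0<r_1<\dots<r_L$ with $r_L^2>c$. To a task with $U\in(r_{j-1},r_j]$, assign the parameter $\lambda=\lambda_{(1+\varepsilon)r_j}$. Call such a task *good* if
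$$\max\Big\{\sum_iw(\lambda V_i),\ \sum_ik(\lambda V_i)\Big\}\le(1+\varepsilon)^{3/2}r_j^2\Lambda.\tag{11}$$
By (9), the probability of a good task tends to $1-e^{-r_L^2}$, which exceeds $s$. On good tasks, send logistic signposts with the assigned parameter. On all other tasks, send fair signposts. Use the signpost expert.

Fix a good task and write $\tau=D+2W$. The mean of $\lambda W$ is $\sum_iw(\lambda V_i)$, which is bounded by (11). Its variance is at most $\sum_i(\lambda V_i)^2p(\lambda V_i)$. This is $O(\Lambda)$ by (11), because $y^2p(y)/f(y)$ is bounded on $(0,\infty)$ and $f=w+k$.

Since $D\le r_L\sqrt{2n}\ll H$, the expert succeeds as soon as
$$\lambda W\le\frac\lambda2(H-D)=(1-o(1))(1+\varepsilon)^2r_j^2\Lambda.$$
By Chebyshev's inequality, this has probability $1-O(1/\Lambda)$, uniformly over good tasks. Hence $\mathbb P(\mathcal S)\ge s$ for large $n$.

Comparing with fair signposts as in (3), and using (11), we get
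$$\limsup\frac{\mathcal I^*}\Lambda\le(1+\varepsilon)^{3/2}\sum_{j=1}^Lr_j^2\,\mathbb P(r_{j-1}<U_\infty\le r_j).$$
Let $\varepsilon$ and the mesh of the partition tend to zero, and let $r_L^2\downarrow c$. The right side tends to $\int_0^cye^{-y}\,dy=\gamma(s)$. ∎

*Proof of Theorem 3.3.* The hypothesis says that $\log m=(c+o(1))\Lambda$.

For the upper bound on $J_m$, fix $r$ and $c'$ with $c<c'<r^2$. Let $\mathcal E$ be the event $\Phi_{\lambda_r}-r^2\Lambda\ge c'\Lambda$. By (9), $\mathbb P(\mathcal E^c)\le\mathbb P(U\le r)+o(1)$. By (10), each policy in the library has $\mathbb P(\mathcal S\cap\mathcal E)\le e^{-c'\Lambda}$. Summing over the library gives
$$J_m\le\mathbb P(U\le r)+o(1)+me^{-c'\Lambda}\longrightarrow1-e^{-r^2}.$$
Now let $r^2\downarrow c$.

For the lower bound, fix $r,\varepsilon>0$ with $(1+\varepsilon)^{3/2}r^2<c$. Define good tasks as in the preceding proof, with $L=1$ and $r_1=r$. Their probability tends to $1-e^{-r^2}$. On each good task, the same Chebyshev argument shows that logistic signposts succeed with probability $1-o(1)$. By (11), their KL divergence from fair signposts is at most $(1+\varepsilon)^{3/2}r^2\Lambda$.

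Let $q(T)$ be the success probability of the signpost expert on $T$ with fair signposts. Data processing, applied to the success indicator, gives
$$(1-o(1))\log\frac1{q(T)}-\log2\le(1+\varepsilon)^{3/2}r^2\Lambda.$$
Thus $mq(T)\to\infty$ uniformly over good tasks.

Draw $m$ independent arrays of fair signposts. Each fixed array defines a blind policy. The probability that none of these policies solves a given good task in time is $(1-q(T))^m=o(1)$. Some realization of the library therefore has success probability at least $1-e^{-r^2}-o(1)$. Let $\varepsilon\downarrow0$ and $r^2\uparrow c$. ∎

**Lemma A.5 (Side branches of a large maze).** *The variable $D^2/(2n)$ converges in law to an exponential variable with mean one. If $\lambda\to0$ and $n\lambda\to\infty$, then for $\psi\in\{w,k\}$,*
$$\sum_{i=1}^D\psi(\lambda V_i)=\frac\eta{\sqrt2}\,D\sqrt\lambda+o_P(1)\sqrt{n\lambda}.$$

*Proof.* The limit law of the depth is classical. We derive it because we need its local form.

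Consider the branching process in which each cell is a junction with probability $1/2$. It produces the maze $t$ with probability $2^{-|t|}$. Let $X_1,X_2,\dots$ be independent copies of its size, and put $\Sigma_r=X_1+\dots+X_r$. Let $b(\ell,r)$ be the probability that a simple random walk from $0$ is at $r$ after $\ell$ steps. Dwass's formula [13] states that
$$\mathbb P(\Sigma_r=\ell)=\frac r\ell\,b(\ell,r).\tag{12}$$

A task of depth $d$ is specified by $d$ turns, $d$ side branches, and the submaze at the goal. The sizes of these $d+1$ mazes sum to $n-d$. Consequently, given $D=d$, the vector $(V_1,\dots,V_d)$ has the law of $(X_1,\dots,X_d)$ conditioned on $\Sigma_{d+1}=n-d$. Counting tasks also gives
$$\mathbb P(D=d)=\frac{2^d\,2^{n-d}\,\mathbb P(\Sigma_{d+1}=n-d)}{n\,2^n\,\mathbb P(\Sigma_1=n)}=\frac{d+1}{n-d}\cdot\frac{b(n-d,d+1)}{b(n,1)}.$$
Fix $a\in(0,1)$ and suppose that $a\le d/\sqrt n\le1/a$. By the local de Moivre–Laplace theorem, uniformly over such $d$,
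$$\mathbb P(D=d)=(1+o(1))\frac dn\,e^{-d^2/(2n)},\qquad\mathbb P(\Sigma_{d+1}=n-d)\ge\frac{c_a}n$$
for some $c_a>0$. The density $ye^{-y^2/2}$ integrates to one on $(0,\infty)$, so the first claim follows. It also follows that we need only prove the second claim conditionally on $D=d$, uniformly over this range of $d$.

The standard estimate $b(\ell,r)\le C\ell^{-1/2}e^{-r^2/(C\ell)}$ and (12) give $\sup_\ell\mathbb P(\Sigma_r=\ell)=O(r^{-2})$. Split $\{1,\dots,d\}$ into two halves, and let $\mathcal B$ be an event determined by the $X_i$ in one half. At least $d/2$ of the summands of $\Sigma_{d+1}$ are independent of that half. Hence
$$\mathbb P(\mathcal B\mid\Sigma_{d+1}=n-d)\le\mathbb P(\mathcal B)\,\frac{O(d^{-2})}{c_a/n}=O_a\big(\mathbb P(\mathcal B)\big).$$
It is therefore enough to prove a law of large numbers for each half without the conditioning.

By (12), $\mathbb P(X_1=\ell)\sim\sqrt{2/\pi}\,\ell^{-3/2}$ along odd $\ell$. Since $0\le\psi(y)\le f(y)\le\min(y,1)$, dominated convergence of Riemann sums with spacing $2\lambda$ gives
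$$\frac{\mathbb E\,\psi(\lambda X_1)}{\sqrt\lambda}\longrightarrow\frac1{\sqrt{2\pi}}\int_0^\infty\psi(y)\,y^{-3/2}\,dy.$$
For $\psi=w$, the integral equals $\sqrt\pi\,\eta$ by the definition of $\eta$. Since $f'=p$, integration by parts shows that the corresponding integral for $f$ equals $2\sqrt\pi\,\eta$. The limit is thus $\eta/\sqrt2$ for both $w$ and $k=f-w$.

The sum of $\psi(\lambda X_i)$ over one half has mean $(1+o(1))\frac d2\cdot\frac\eta{\sqrt2}\sqrt\lambda$. This is of order $\sqrt{n\lambda}$ and tends to infinity. The variance is at most the mean, because $0\le\psi\le1$. Chebyshev's inequality completes the proof. ∎

## B Proofs for the case studies

*Proof of Proposition 4.1.* Let $Z=(F_H,Y_H)$. For $h\ge1$, the observation $O_h$ is determined by the previous window and action. Actions are conditionally independent of $T$ given the past. The chain rule therefore gives
$$I_{T;Z}\le I_{T;O_0}+\mathcal I\le\log4+\mathcal I.$$

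Let $M$ be the number of distinct cells displayed in $Z$. These cells form a connected set containing the root. The maze is determined by $Z$ and the types of the other $n-M$ cells, read in lexicographic order. So at most $2^{n-M}$ mazes are consistent with $Z$. As $\log C_{(n-1)/2}=n\log2-O(\log n)$, we obtain
$$I_{T;Z}\ge\mathbb E[M]\log2-O(\log n).$$

Now fix the maze and the expert's private randomness, and run the expert with no goal present. Rank the cells by the time they are first displayed, breaking ties in a fixed way and putting undisplayed cells last. The rank of the uniform goal is uniform on $\{1,\dots,n\}$.

The actual run agrees with this one until the goal is displayed. On success, $M$ is therefore at least the rank of the goal. Over any event of probability at least $s$, a uniform rank has integral at least $\int_0^sny\,dy$. Hence $\mathbb E[M]\ge s^2n/2$. ∎

*Proof of Proposition 4.2.* An *$\ell$-block* is an $\ell\times\ell$ square whose first column is a corridor and whose $\ell$ rows are corridors. One uniformly random row continues into the column just beyond the block, and the other rows end in a wall. All blocks are independent.

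An *$\ell$-band* consists of $N/\ell$ such blocks side by side, followed by one exit column that is a corridor. Stack the bands for $\ell=2,4,\dots,N$, mirroring every second band. Join the bottom of each exit column to the top of the next band's entry column. The result is a spanning tree of the stated grid.

Put the start at the top of the first entry column and the goal at the bottom of the last exit column. The route has length $O(N)$ in each of the $\log_2N$ bands, and $\tau\ge N$ always.

Fix $\ell$ and a deterministic blind policy. In a block, the policy can test a row only by walking to its end. Given the earlier blocks, the order in which it tests rows until it finds the open one is fixed. Complete this order arbitrarily, and let $\xi$ be the number of rows that precede the open one. Conditionally on the earlier blocks, $\xi$ is uniform on $\{0,\dots,\ell-1\}$. Its conditional expectation therefore satisfies
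$$\mathbb E\,e^{-\xi/\ell}\le\tfrac12(1+e^{-1/2})\le e^{-1/5}.$$

Each failed test costs $2(\ell-1)\ge\ell$ steps. Summing over the $N/\ell$ blocks of the $\ell$-band, we have both $\ell\sum\xi\le\tau$ and $\ell\sum\xi\le N^2$. Hence
$$\mathbb E\exp\big(-(\tau\wedge N^2)/\ell^2\big)\le e^{-N/(5\ell)}.$$
The same bound holds for randomized blind policies. The proof of Lemma A.2 does not depend on the task distribution or on the form of the local observations. Using it with $K=N^2$, together with (2), we find that every blindfold and expert satisfy
$$\mathcal I+\frac{\mathbb E\tau}{\ell^2}\ge\frac N{5\ell}.$$

If $1+\mathcal I>N/20$, the proposition follows from $\tau\ge N$. Otherwise, let $\ell$ be the largest power of two not exceeding $N/(10(1+\mathcal I))$. Then $2\le\ell\le N$ and $\mathcal I\le N/(10\ell)$, so
$$\mathbb E\tau\ge\frac{N\ell}{10}\ge\frac{N^2}{200\,(1+\mathcal I)}.\qquad∎$$
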